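\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\introsection}[1]{\medskip\noindent\textbf{#1.}}
\newcommand{\proj}[1]{|#1\rangle\!\langle #1|}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\Et}{\widetilde{E}}
\newcommand{\Phic}{\Phi^{\mathsf{c}}}

\title{A Short Proof of the Capacity Bounds for\\ Approximate Degradable Quantum Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A quantum channel is $\varepsilon$-degradable if the receiver can simulate the environment up to an error $\varepsilon$ in the diamond norm. Sutter, Scholz, Winter and Renner proved four bounds showing that, in finite dimensions, the quantum and the private classical capacity of such a channel are close to single-letter expressions. We give a short proof in which all four follow from one inequality. The private information is written in terms of an alternating sum of three entropies, which obeys the chain rule and is squeezed between two conditional entropies. One telescoping sum and one mixing argument then suffice, and no continuity bound has to be imported. The argument also reduces the error terms: both capacities exceed the channel coherent information by at most $\varepsilon\log|E|+(1+\frac{\varepsilon}{2})h(\frac{\varepsilon}{2+\varepsilon})$, where $|E|$ is the dimension of the environment and $h$ is the binary entropy.
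\end{abstract}

\section{Introduction}\label{sec:intro}

The \emph{quantum capacity} $Q$ and the \emph{private classical capacity} $P$ of a channel are given by optimizations over arbitrarily many channel uses. For \emph{degradable channels} a single use is enough, and both capacities equal the channel coherent information $Q^{(1)}$~\cite{DS05,Smith08}. Sutter, Scholz, Winter and Renner~\cite{SSWR} showed that this fact is stable. Their main theorem bounds the differences $Q-Q^{(1)}$, $Q-U_\Xi$, $P-P^{(1)}$ and $P^{(1)}-Q^{(1)}$ for every finite-dimensional \emph{$\varepsilon$-degradable channel}. Here $P^{(1)}$ is the channel private information, and $U_\Xi$ is a variant of $Q^{(1)}$ built from the approximate degrading channel $\Xi$.

The proof in~\cite{SSWR} treats these differences in turn. It uses the additivity of $U_\Xi$, a lemma on multivariate mutual information, several telescoping arguments, and the continuity bounds of Fannes-Audenaert~\cite{Audenaert07} and Alicki-Fannes-Winter~\cite{AF04,Winter16}. Sharma \emph{et al.}~\cite{SWAT18} obtained a further bound on $P$, again by repeated telescoping. The simplest derivation we know of is due to Hirche and Leditzky~\cite{HL23}, who build on~\cite{Watanabe12,CLS17,HRF22}. They control $Q-Q^{(1)}$, $P-Q$ and $P^{(1)}-Q^{(1)}$ by three different quantities of the complementary channel, which then have to be estimated for $\varepsilon$-degradable channels. The bound involving $U_\Xi$ needs an argument of its own. Sharper continuity bounds have since been used to lower the constants~\cite{JD23,BLT25}.

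Here we prove a single inequality, valid for all finite-dimensional $\varepsilon$-degradable channels:
\begin{equation*}
P(\Phi)\le\min\bigl\{Q^{(1)}(\Phi),\,U_\Xi(\Phi)\bigr\}+\varepsilon\log|E|+\Bigl(1+\frac{\varepsilon}{2}\Bigr)h\Bigl(\frac{\varepsilon}{2+\varepsilon}\Bigr)\,.
\end{equation*}
Since $P$ dominates $Q$ and $P^{(1)}$, all four bounds follow at once, three of them with a smaller error term than in~\cite{SSWR}. The idea is to keep the private information in one piece. It is a difference of two values of the quantity
\begin{equation*}
K(C)=H(C)-H(C|X)+H(C|XY)\,,
\end{equation*}
and $K$ can be handled as if it were one entropy rather than three. The proof needs only strong subadditivity and elementary properties of the von Neumann entropy.

The individual techniques are known. Refining an ensemble into pure states is taken from Smith~\cite{Smith08}, and dilating the degrading channel from Devetak and Shor~\cite{DS05}. Telescoping sums of the kind we use appear in~\cite{CK78,LS09,CLS17,SSWR}. Lemma~\ref{lem:continuity} adapts the mixing argument of Alicki, Fannes and Winter~\cite{AF04,Winter16}; Shirokov~\cite{Shirokov17} observed, for the conditional mutual information, that equal marginals reduce its cost. To our knowledge, the use of $K$ to merge these steps and the resulting bound on $P$ are new.

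\introsection{Structure}
Section~\ref{sec:prelim} fixes the notation and lists the facts we use. Section~\ref{sec:main} contains the theorem and its complete proof. Section~\ref{sec:side} applies the same argument to capacities assisted by symmetric side channels, and Section~\ref{sec:discussion} compares it with earlier proofs and bounds.

\section{Preliminaries}\label{sec:prelim}

\introsection{Notation}
All systems are finite-dimensional, $|C|$ is the dimension of $C$, and logarithms are to base $2$. We write $H(C)$ for the von Neumann entropy, $H(C|R):=H(CR)-H(R)$ and $I(X:C):=H(C)-H(C|X)$, adding the state as a subscript when needed. The binary entropy is denoted by $h$, and for $\varepsilon\geq0$ we set
\begin{equation}\label{eq:g}
g(\varepsilon):=\varepsilon\log|E|+\Bigl(1+\frac{\varepsilon}{2}\Bigr)h\Bigl(\frac{\varepsilon}{2+\varepsilon}\Bigr)\,.
\end{equation}
This function is increasing, because $(1+\delta)h(\frac{\delta}{1+\delta})=(1+\delta)\log(1+\delta)-\delta\log\delta$ is increasing in $\delta$.

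Entropies are invariant under isometries, and the two halves of a pure state have the same entropy. Beyond this we use the following textbook facts.
\begin{enumerate}[(a)]
\item Strong subadditivity~\cite{LR73}: $H(C|RS)\le H(C|R)$, where $R$ may be trivial.\label{f:ssa}
\item The bounds $-H(C)\le H(C|R)$~\cite{AL70} and $H(C)\le\log|C|$.\label{f:al}
\item If $Z$ is classical, i.e., the state has the form $\sum_z p_z\proj{z}_Z\otimes\omega^z_{CR}$, then $H(Z|R)\ge0$ and $H(C|ZR)=\sum_z p_zH(C|R)_{\omega^z}$.\label{f:cl}
\end{enumerate}

\introsection{Quantum channels}
Let $\Phi$ be a channel from $A$ to $B$ with Stinespring isometry $V:A\to BE$. Discarding $B$ instead of $E$ gives the complementary channel $\Phic$. For a difference $\Lambda$ of two channels with input $A$, the diamond norm $\norm{\Lambda}_\diamond$ is the supremum of the trace norm $\norm{(\Lambda\otimes\mathrm{id}_S)(\phi_{AS})}_1$ over all systems $S$ and all states $\phi_{AS}$. As is well known, $S\simeq A$ suffices.

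\introsection{Quantum and private classical capacity}
The channel coherent information and the channel private information are
\begin{equation*}
Q^{(1)}(\Phi):=\max_{\rho_A}\bigl\{H(B)-H(E)\bigr\}\qquad\text{and}\qquad
P^{(1)}(\Phi):=\sup_{\{p_x,\rho^x_A\}}\bigl\{I(X:B)-I(X:E)\bigr\}\,,
\end{equation*}
evaluated on $V\rho V^\dagger$ and on $\sum_xp_x\proj{x}_X\otimes V\rho^xV^\dagger$, respectively. The capacities are their regularizations~\cite{Devetak05,CWY04},
\begin{equation*}
Q(\Phi)=\lim_{n\to\infty}\frac1nQ^{(1)}(\Phi^{\otimes n})\qquad\text{and}\qquad P(\Phi)=\lim_{n\to\infty}\frac1nP^{(1)}(\Phi^{\otimes n})\,.
\end{equation*}
An ensemble of pure states has $H(B|X)=H(E|X)$, so $Q^{(1)}\le P^{(1)}$ for every channel. Applying this to $\Phi^{\otimes n}$, and using product inputs, gives
\begin{equation}\label{eq:order}
Q^{(1)}(\Phi)\le Q(\Phi)\le P(\Phi)\qquad\text{and}\qquad Q^{(1)}(\Phi)\le P^{(1)}(\Phi)\le P(\Phi)\,.
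\end{equation}

\section{Approximate degradable channels}\label{sec:main}

\begin{definition}[$\varepsilon$-degradable~\cite{SSWR}]
Let $\Xi$ be a channel from $B$ to a copy $\Et$ of $E$. We call $\Phi$ \emph{$\varepsilon$-degradable with degrading channel $\Xi$} if $\norm{\Phic-\Xi\circ\Phi}_\diamond\le\varepsilon$.
\end{definition}

Fix a Stinespring isometry $W:B\to\Et F$ of $\Xi$. Applying $V$ and then $W$ to an input $\rho_A$ produces a state on $E\Et F$, and as in~\cite{SSWR} we put
\begin{equation*}
U_\Xi(\Phi):=\max_{\rho_A}H(F|\Et)=\max_{\rho_A}\bigl\{H(B)-H(\Et)\bigr\}\,.
\end{equation*}

\begin{theorem}[Private capacity of $\varepsilon$-degradable channels]\label{thm:main}
Let $\Phi$ be a finite-dimensional $\varepsilon$-degradable channel with degrading channel $\Xi$. Then
\begin{equation*}
P(\Phi)\le\min\bigl\{Q^{(1)}(\Phi),\,U_\Xi(\Phi)\bigr\}+g(\varepsilon)\,.
\end{equation*}
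\end{theorem}

This contains the main theorem of~\cite{SSWR}. Its statement involves the additional term
\begin{equation*}
f(\varepsilon):=\frac{\varepsilon}{2}\log(|E|-1)+h\Bigl(\frac{\varepsilon}{2}\Bigr)\,,
\end{equation*}
which is defined, and nonnegative, for $|E|\ge2$ and $\varepsilon\in[0,2]$.

\begin{corollary}[{\cite[Thm.~3.4]{SSWR}}]\label{cor:sswr}
Under the assumptions of Theorem~\ref{thm:main}, with $|E|\geq 2$ and $\varepsilon\in[0,2]$,
\begin{enumerate}[(i)]
\item $Q^{(1)}(\Phi)\le Q(\Phi)\le Q^{(1)}(\Phi)+f(\varepsilon)+g(\varepsilon)$\,,
\item $Q(\Phi)\le U_\Xi(\Phi)+g(\varepsilon)$\,,
\item $P^{(1)}(\Phi)\le P(\Phi)\le P^{(1)}(\Phi)+f(\varepsilon)+3g(\varepsilon)$\,,
\item $Q^{(1)}(\Phi)\le P^{(1)}(\Phi)\le Q^{(1)}(\Phi)+f(\varepsilon)+g(\varepsilon)$\,.
\end{enumerate}
\end{corollary}

\begin{proof}
Combine Theorem~\ref{thm:main} with~\eqref{eq:order}. This gives all four statements with the error term $g(\varepsilon)$ alone.
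\end{proof}

To prove Theorem~\ref{thm:main}, we single out two systems $X$ and $Y$. For further systems $C$ and $R$, define
\begin{align*}
K(C)&:=H(C)-H(C|X)+H(C|XY)\,,\\
K(C|R)&:=K(CR)-K(R)=H(C|R)-H(C|RX)+H(C|RXY)\,.
\end{align*}
The chain rule $K(CD|R)=K(C|R)+K(D|CR)$ holds by definition. By strong subadditivity the three entropies in $K(C|R)$ are in decreasing order. Their alternating sum therefore lies between the last and the first,
\begin{equation}\label{eq:squeeze}
H(C|RXY)\le K(C|R)\le H(C|R)\,.
\end{equation}
These two properties yield a continuity bound for $K$ and a bound for one use of the channel. In the first lemma, the case $s=0$ will lead to $U_\Xi$ and the case $s=1$ to $Q^{(1)}$.

\begin{lemma}\label{lem:continuity}
Let $\rho$ and $\sigma$ be states on $ERXY$ with $\rho_{RXY}=\sigma_{RXY}$ and $\norm{\rho-\sigma}_1\le\varepsilon$. Let $s\in\{0,1\}$ and $J(C):=K(C|R)-sH(C)$. Then $J(E)_\rho-J(E)_\sigma\le g(\varepsilon)$.
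\end{lemma}

\begin{proof}
Since $g$ is increasing and $g(0)=0$, we may assume that $\delta:=\frac12\norm{\rho-\sigma}_1=\frac\varepsilon2>0$. Splitting into positive and negative parts gives $\rho-\sigma=\delta(\Delta^+-\Delta^-)$ with states $\Delta^\pm$, and tracing out $E$ shows that $\Delta^+_{RXY}=\Delta^-_{RXY}$. Add a classical bit $Z$ and consider
\begin{equation*}
\tau:=\frac{\proj{0}_Z\otimes\rho+\delta\,\proj{1}_Z\otimes\Delta^-}{1+\delta}\,,\qquad
\tau':=\frac{\proj{0}_Z\otimes\sigma+\delta\,\proj{1}_Z\otimes\Delta^+}{1+\delta}\,.
\end{equation*}
These states coincide as soon as either $Z$ or $E$ is traced out. Hence they have the same $J(E)$ and the same $J(Z)$.

Write $J(C|D):=J(CD)-J(D)=K(C|DR)-sH(C|D)$. The identity $J(Z)+J(E|Z)=J(E)+J(Z|E)$ now gives
\begin{equation*}
J(E|Z)_\tau-J(E|Z)_{\tau'}=J(Z|E)_\tau-J(Z|E)_{\tau'}\,.
\end{equation*}
By fact~(\ref{f:cl}), $J(E|Z)$ is the average of $J(E)$ over the two values of $Z$. Multiplying by $1+\delta$ and rearranging, we obtain
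\begin{equation}\label{eq:mix}
J(E)_\rho-J(E)_\sigma=\delta\bigl[J(E)_{\Delta^+}-J(E)_{\Delta^-}\bigr]+(1+\delta)\bigl[J(Z|E)_\tau-J(Z|E)_{\tau'}\bigr]\,.
\end{equation}
From~\eqref{eq:squeeze} and facts~(\ref{f:ssa})--(\ref{f:cl}) we have
\begin{equation*}
-H(E)\le K(E|R)\le H(E)\qquad\text{and}\qquad 0\le K(Z|ER)\le H(Z|E)\le\eta\,,
\end{equation*}
where $\eta:=H(Z)=h(\frac{\delta}{1+\delta})$. So for $s=0$ we have $J(E)\in[-\log|E|,\log|E|]$ and $J(Z|E)\in[0,\eta]$, while for $s=1$ we have $J(E)\in[-2\log|E|,0]$ and $J(Z|E)\in[-\eta,0]$. In both cases~\eqref{eq:mix} is at most $2\delta\log|E|+(1+\delta)\eta=g(\varepsilon)$.
\end{proof}

\begin{lemma}\label{lem:single}
Let $\Phi$ be $\varepsilon$-degradable with degrading channel $\Xi$, and apply $V$ to an arbitrary state $\phi_{ARXY}$. Then
\begin{equation*}
K(B|R)-K(E|R)\le\min\bigl\{Q^{(1)}(\Phi),\,U_\Xi(\Phi)\bigr\}+g(\varepsilon)\,.
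\end{equation*}
\end{lemma}

\begin{proof}
Apply the isometry $W:B\to\Et F$. The chain rule, followed by~\eqref{eq:squeeze} and fact~(\ref{f:ssa}), gives
\begin{equation*}
K(B|R)=K(\Et|R)+K(F|\Et R)\le K(\Et|R)+H(F|\Et)=K(\Et|R)+H(B)-H(\Et)\,.
\end{equation*}
We subtract $K(E|R)$ and group the terms in two ways:
\begin{align*}
K(B|R)-K(E|R)&\le H(B)-H(\Et)+\bigl[K(\Et|R)-K(E|R)\bigr]\\
&=H(B)-H(E)+\bigl[\bigl(K(\Et|R)-H(\Et)\bigr)-\bigl(K(E|R)-H(E)\bigr)\bigr]\,.
\end{align*}
The states on $\Et RXY$ and on $ERXY$ arise from $\phi$ by applying $\Xi\circ\Phi$ and $\Phic$ to $A$. Thus they agree on $RXY$ and differ by at most $\varepsilon$ in trace norm. By Lemma~\ref{lem:continuity}, with $s=0$ and $s=1$ respectively, each square bracket is at most $g(\varepsilon)$. Finally, $H(B)-H(\Et)\le U_\Xi(\Phi)$ and $H(B)-H(E)\le Q^{(1)}(\Phi)$ by definition.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
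Take an ensemble $\{p_x,\rho^x\}$ on $A^n=A_1\ldots A_n$, decompose $\rho^x=\sum_yp_{y|x}\psi^{xy}$ into pure states, and apply $V^{\otimes n}$ to
\begin{equation*}
\sum_{x,y}p_x\,p_{y|x}\,\proj{x}_X\otimes\proj{y}_Y\otimes\psi^{xy}_{A^n}\,.
\end{equation*}
Given $x$ and $y$, the state on $B^nE^n$ is pure, so $H(B^n|XY)=H(E^n|XY)$. Since $K(C)=I(X:C)+H(C|XY)$, it follows that
\begin{equation}\label{eq:private}
I(X:B^n)-I(X:E^n)=K(B^n)-K(E^n)\,.
\end{equation}
Let $R_t:=B_1\ldots B_{t-1}E_{t+1}\ldots E_n$. Exchanging $E_t$ for $B_t$ one position at a time gives
\begin{equation*}
K(B^n)-K(E^n)=\sum_{t=1}^n\bigl[K(B_tR_t)-K(E_tR_t)\bigr]=\sum_{t=1}^n\bigl[K(B_t|R_t)-K(E_t|R_t)\bigr]\,.
\end{equation*}
Lemma~\ref{lem:single} applies to the $t$-th term, with $\phi$ the state on $A_tR_tXY$ obtained by applying $V$ to every input except $A_t$. Hence
\begin{equation*}
P^{(1)}(\Phi^{\otimes n})\le n\Bigl(\min\bigl\{Q^{(1)}(\Phi),\,U_\Xi(\Phi)\bigr\}+g(\varepsilon)\Bigr)
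\end{equation*}
for every $n$, which proves the theorem.
\end{proof}

\section{Upper bounds with symmetric side channels}\label{sec:side}

A channel $\Theta$ is \emph{symmetric} if $\Theta=\Theta^{\mathsf c}$. The capacities assisted by such channels~\cite{SSW08,Smith08} are $Q_{ss}(\Phi)=\sup_\Theta Q^{(1)}(\Phi\otimes\Theta)$ and $P_{ss}(\Phi)=\sup_\Theta P^{(1)}(\Phi\otimes\Theta)$. Lemma~\ref{lem:single} bounds them with no further work. The following statement implies both parts of~\cite[Thm.~4.1]{SSWR}, and is not needed for Section~\ref{sec:main}.

\begin{proposition}
Under the assumptions of Theorem~\ref{thm:main},
\begin{equation*}
Q_{ss}(\Phi)\le P_{ss}(\Phi)\le\min\bigl\{Q^{(1)}(\Phi),\,U_\Xi(\Phi)\bigr\}+g(\varepsilon)\,.
\end{equation*}
\end{proposition}

\begin{proof}
The first inequality follows from $Q^{(1)}\le P^{(1)}$. Let $B'$ and $E'$ be the output and the environment of $\Theta$. As in~\eqref{eq:private}, the private information of an ensemble for $\Phi\otimes\Theta$ equals $K(BB')-K(EE')$. By symmetry of $\Theta$, the states on $EE'XY$ and $EB'XY$ are the same. The private information is therefore $K(B|B')-K(E|B')$, and Lemma~\ref{lem:single} applies with $R=B'$.
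\end{proof}

\section{Discussion}\label{sec:discussion}

The proofs in~\cite{SSWR,HL23} split the private information into a coherent information and a remainder. Each part is then reduced to one channel use, and estimated, separately. Inequality~\eqref{eq:squeeze} makes this split unnecessary, because $K$ has the same range as a single conditional entropy. One telescoping sum and one mixing identity replace the separate arguments for the four bounds. The additivity of $U_\Xi$, the multivariate mutual information, the capacities of the complementary channel and the Fannes-Audenaert inequality are not used.

Paying for continuity only once also explains the smaller error. Statements (iii) and (iv) of Corollary~\ref{cor:sswr} together give $P-Q^{(1)}\le2f(\varepsilon)+4g(\varepsilon)$, a bound recently applied to low-noise channels in~\cite{LH26}. Theorem~\ref{thm:main} replaces the right-hand side by $g(\varepsilon)$.

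We do not claim that $g$ is optimal. For the difference $Q-U_\Xi$, Berta, Lami and Tomamichel~\cite{BLT25} obtain the smaller error $\frac\varepsilon2\log(|E|^2-1)+h(\frac\varepsilon2)$ when $\frac\varepsilon2\le1-|E|^{-2}$. This expression is the sharp modulus of continuity of the conditional entropy~\cite{BCKLZ26}. We leave open whether it can replace $g$ in Lemma~\ref{lem:continuity}, in which case it would replace $g$ in Theorem~\ref{thm:main} as well.

\end{document}
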